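# A Necessary and Sufficient Condition for Continuous Decentralized Measurement Feedback Stabilization of Large-scale Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interconnected control-affine systems in which each controller measures an output of its own subsystem. Xu and Ugrinovskii showed that an output control vector Lyapunov function (OCVLF) suffices for local stabilization by static feedback of this kind. We replace their hypothesis by a strictly weaker one, an inequality over finite weighted families of states. For continuous controllers, the new condition with continuous input bounds is necessary and sufficient, also when a compact set of initial states is prescribed. A variant covers every fixed pattern of communication between the controllers. For Lipschitz data and outputs consisting of at most $l$ state coordinates, testing families of $p$ states gives the Lyapunov inequality on a cube up to an error $O(p^{-1/l})$, and this exponent is optimal. Two examples show that an OCVLF is not necessary, and that for asymptotic stability the size of the families cannot be bounded.

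## 1. Introduction

In a large interconnected system, each controller usually sees only a small part of the state. Vector Lyapunov functions are a standard tool in this situation. One estimates a storage function for every subsystem and reads off stability from a comparison system of low dimension [9, 13].

For state feedback, the Lyapunov approach loses nothing. By Artstein's theorem, a control-affine system has a continuous stabilizer vanishing at the origin exactly when it has a control Lyapunov function with the small control property [1, 14]. Tsinias and Kalouptsidis [16] carried this approach to centralized output feedback. Nersesov and Haddad [12] introduced control vector Lyapunov functions, and Karafyllis and Jiang [6] gave a necessary and sufficient vector condition for single-input state feedback. Recent work selects smooth controls under finitely many [11] or infinitely many [2] affine inequalities, again with the full state available.

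The closest result for decentralized measurements is due to Xu and Ugrinovskii [17]; see [8] for a related computational method. They proved that an OCVLF yields a decentralized stabilizer, which is continuous under a small control property. Each of their Lyapunov inequalities contains one input, so a control can be chosen for each measured value separately. This restriction excludes some stabilizable systems. Without it, the choice made by one controller at one measured value constrains the choices of the others, and the usual pointwise argument no longer applies.

We introduce a *joint OCVLF*, whose inequalities may contain several inputs, and prove the following.

1. A joint OCVLF yields a local decentralized stabilizer (Theorem 6). Every OCVLF is a joint OCVLF, so this contains Theorems 4 and 5 of [17] (Proposition 7).
2. For continuous controllers the condition is also necessary. The equivalence respects prescribed continuous input bounds and a prescribed compact set of initial states (Theorem 8). A similar equivalence holds when the controllers exchange outputs (Theorem 9).
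3. For coordinate outputs and Lipschitz data, a finite convex program gives a controller that meets the Lyapunov inequality approximately. The error has the optimal order in the number of states tested (Theorem 10).

To our knowledge, Theorem 8 is the first Artstein-type characterization for decentralized static output feedback. Like Artstein's theorem, it does not say how to find the Lyapunov function.

The inequality we test comes from elementary convex duality. It is modelled on the cycle formulas of Diliberto and Straus [4] and of Golomb (see [5]) for approximation by sums of univariate functions. Passing from bounded to continuous summands on a product space is also a theme of that theory [7]. Our main step is Lemma 5, which smooths arbitrary, possibly nonmeasurable, decentralized laws. Its error must vanish at the origin at a prescribed rate, although no controller knows the distance from the state to the origin.

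Section 2 states the problem, Section 3 contains the results and proofs, Section 4 gives the examples, and Section 5 concludes.

*Notation & Definition:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $|x|_*=\max_i\|x_i\|$ for a vector divided into blocks. The order $\preceq$ and the operations $z^\pm=\max(\pm z,0)$ are componentwise, and $\mathbf 1=(1,\dots,1)^\top$. A map $\Lambda$ is *quasimonotone* if $z\preceq z'$ and $z_j=z'_j$ imply $\Lambda_j(z)\le\Lambda_j(z')$. Smooth means $C^\infty$, and $\mathcal K$, $\mathcal{KL}$ are the usual classes of comparison functions.

## 2. Problem Formulation

The system $\mathscr S$ consists of $N$ subsystems

$$\mathscr S_i:\qquad \dot x_i=f_i(x)+g_i(x)u_i,\qquad y_i=h_i(x_i),\tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{l_i}$ and $x=(x_1,\dots,x_N)\in\mathbb R^n$. The maps $f_i,g_i,h_i$ are only assumed continuous, with $f_i(0)=0$ and $h_i(0)=0$. We write $f$, $h$, $u$, $y$ for the stacked quantities.

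**Problem 1 (Decentralized stabilization).** Find a *decentralized controller*

$$u_i=\Gamma_i(y_i),\qquad \Gamma_i(0)=0,\qquad i=1,\dots,N,\tag{2}$$

and $\beta\in\mathcal{KL}$ such that every closed-loop solution starting near the origin satisfies $\|x(t)\|\le\beta(\|x(0)\|,t)$ on its interval of existence.

For a continuous controller this is ordinary asymptotic stability. If the domain of attraction also contains a set $S$, we say that the controller stabilizes $\mathscr S(S)$.

**Remark 1.** For a discontinuous controller, solutions are meant in the sense of Carathéodory, and their existence is not asserted. If the closed-loop field $\mathcal F$ is locally bounded, one can instead use *Krasovskii solutions*. These solve $\dot x\in\bigcap_{\epsilon>0}\overline{\mathrm{co}}\,\{\mathcal F(x'):\|x'-x\|\le\epsilon\}$ and exist locally from every initial state. For a continuous field the two notions agree.

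## 3. Measurement Feedback Decentralized Stabilization

### 3.1. Preliminaries

Let $\Omega\subset\mathbb R^n$ be an open neighbourhood of the origin, let $V\in C^1(\Omega,\mathbb R^r_+)$, and let $\Lambda:\mathbb R_+^r\to\mathbb R^r$ be continuous. Put $L_fV=\frac{\partial V}{\partial x}f$, $L_{g_i}V=\frac{\partial V}{\partial x_i}g_i$, and

$$a=L_fV-\Lambda\circ V,\qquad b_i=L_{g_i}V,\qquad \alpha(x,u)=a(x)+\sum_{i}b_i(x)u_i .$$

Thus $\alpha=\dot V-\Lambda\circ V$. An *input bound* is a function $\mu_i:\mathbb R^{l_i}\to\mathbb R_+$ that vanishes at $0$ and is continuous and positive elsewhere. Its continuity at $0$ will play the role of the small control property.

**Definition 1.** The *test of order $p$* holds on $\Omega$ if, for all $x^1,\dots,x^p\in\Omega$ and $\lambda_1,\dots,\lambda_p\in\mathbb R^r_+$,

$$\sum_{k=1}^p\lambda_k^\top a(x^k)\ \le\ \sum_{i=1}^N\ \sum_{y_i}\ \mu_i(y_i)\,\Big\|\sum_{k:\,h_i(x_i^k)=y_i}\lambda_k^\top b_i(x^k)\Big\| .\tag{3}$$

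Here $y_i$ runs over the distinct values among $h_i(x_i^1),\dots,h_i(x_i^p)$.

Let $I_j$ be the set of indices $i$ for which $L_{g_i}V_j$ is not identically zero on $\Omega$. Call input $i$ *coupled* if it lies in some $I_j$ with at least two elements.

**Definition 2.** $\{V,\Lambda,\Omega\}$ is a *joint OCVLF triple* with input bounds $\mu_i$ if

- (i) $\mathbf 1^\top V$ is positive definite;
- (ii) $\Lambda$ is locally Lipschitz and quasimonotone, $\Lambda(0)=0$, and the origin of $\dot z=\Lambda(z)$ is asymptotically stable in $\mathbb R^r_+$;
- (iii) $\mu_i$ is bounded near $0$ for each coupled input $i$;
- (iv) the tests of all orders hold on $\Omega$.

**Remark 2.** Controller $i$ cannot distinguish states with the same output. Its effects at such states are therefore added in (3) before the norm is taken, and they may cancel. For $N=r=1$ and $y=x$, the tests reduce to Artstein's condition in the form $L_fV-\Lambda\circ V\le\mu\|L_gV\|$.

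We need five lemmas. The first is the converse theorem of Teel and Praly [15], and the second adds a margin to the comparison principle. The third interprets (3). The last two carry out the smoothing.

**Lemma 1** ([15]). *Let $F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose the origin is asymptotically stable with respect to all solutions of $\dot x\in F(x)$. Then its domain of attraction $G$ is open. There is a smooth positive definite $V:G\to\mathbb R_+$ with compact sublevel sets such that $\nabla V(x)\cdot\xi\le -V(x)$ for all $x\in G$ and $\xi\in F(x)$.*

**Lemma 2.** *Let $\Lambda$ satisfy Definition 2(ii). There are a Lipschitz positive definite $\eta:\mathbb R_+\to\mathbb R_+$, a number $c>0$ and $\beta\in\mathcal{KL}$ with the following property. If $z(t)\succeq0$ is locally absolutely continuous, $\|z(0)\|\le c$, and*

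$$\dot z\preceq\Lambda(z)+\eta(\mathbf 1^\top z)\mathbf 1\quad\text{a.e.},$$

*then $\|z(t)\|\le\beta(\|z(0)\|,t)$.*

**Proof.** We use the classical comparison principle [9]: for a locally Lipschitz quasimonotone field, a subsolution stays below any solution that starts above it.

Extend $\Lambda$ to $\mathbb R^r$ by $\hat\Lambda(z)=\Lambda(z^+)+z^-$. This field is locally Lipschitz and quasimonotone, and it leaves $\mathbb R^r_+$ invariant. Its solution from $z_0$ lies between the solution $-e^{-t}z_0^-$ and the solution from $z_0^+$. Hence the origin is asymptotically stable in $\mathbb R^r$, and Lemma 1 gives a function $U$ with $\nabla U\cdot\hat\Lambda\le-U$.

Choose $c_0>0$ so that $Z=\{z\succeq0:\mathbf 1^\top z\le c_0\}$ lies in the domain of $U$. Let $C>0$ bound $|\nabla U\cdot\mathbf 1|$ on $Z$, and set

$$\eta(s)=\frac1{2Cc_0}\int_0^{\min(s,c_0)}\min\{U(z):z\in Z,\ \mathbf 1^\top z\ge t\}\,dt .$$

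This function is Lipschitz, nondecreasing and positive definite, and $\eta(\mathbf 1^\top z)\le U(z)/(2C)$ on $Z$. The field $\hat\Lambda(z)+\eta(\mathbf 1^\top z^+)\mathbf 1$ is again locally Lipschitz and quasimonotone. It leaves $\mathbb R^r_+$ invariant and gives $\dot U\le-U/2$ on $Z$. Its small nonnegative solutions therefore satisfy a $\mathcal{KL}$ estimate, which passes to $z(t)$ by comparison. ∎

**Lemma 3.** *(a) Fix $x^1,\dots,x^p\in\Omega$. Inequality (3) holds for all weights if and only if there are maps $\gamma_i:\mathbb R^{l_i}\to\mathbb R^{m_i}$ with $\|\gamma_i\|\le\mu_i$ such that*

$$\alpha(x,\gamma\circ h(x))\preceq0\tag{4}$$

*at these $p$ states. Here $\gamma(y)=(\gamma_1(y_1),\dots,\gamma_N(y_N))$.*

*(b) The tests of all orders hold if and only if there are such maps satisfying (4) on all of $\Omega$.*

**Proof.** (a) As the finitely many relevant values $\gamma_i(y_i)$ range over their balls, the vector $(\alpha(x^k,\gamma\circ h(x^k)))_k$ ranges over a compact convex set $C\subset\mathbb R^{rp}$. By strict separation, $C$ meets the nonpositive orthant if and only if $\min_{c\in C}\lambda^\top c\le0$ for every $\lambda\succeq0$. Minimizing over each ball separately shows that this minimum is the left side of (3) minus the right side.

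(b) The maps $\gamma$ with $\|\gamma_i\|\le\mu_i$ form a product of closed balls, which is compact by Tychonoff's theorem. For each $x$, condition (4) defines a closed subset. By (a), the tests say exactly that these subsets have the finite intersection property. ∎

The compactness argument in the next lemma is the one used in [17, Lemma 3].

**Lemma 4.** *Let $D_i\subset\mathbb R^{n_i}$ be compact, and let a number $\delta_i(e)>0$ be given for each $e\in\mathbb R^{l_i}\setminus\{0\}$. There is a smooth locally finite partition of unity $\{\psi_{i,e}\}_{e\ne0}$ on $\mathbb R^{l_i}\setminus\{0\}$ such that $\psi_{i,e}(y_i)>0$ implies*

- *(a) $\|y_i-e\|<\min\{\delta_i(e),\|e\|/2\}$;*
- *(b) each $x_i\in D_i$ with $h_i(x_i)=y_i$ is within $\delta_i(e)$ of some $x_i'\in D_i$ with $h_i(x'_i)=e$.*

**Proof.** The points of $D_i$ at distance at least $\delta_i(e)$ from $D_i\cap h_i^{-1}(e)$ form a compact set, which is all of $D_i$ if that fibre is empty. Its image under $h_i$ is compact and misses $e$. Choose an open ball around $e$ that misses this image and has radius at most $\min\{\delta_i(e),\|e\|/2\}$. Take a partition of unity subordinate to these balls. ∎

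We set $\psi_{i,e}(0)=0$ for $e\neq0$ and let $\psi_{i,0}$ be the indicator function of $\{0\}$. For $\mathbf e=(e_1,\dots,e_N)$ put

$$\Psi_{\mathbf e}(y)=\prod_{i=1}^N\psi_{i,e_i}(y_i).$$

At each $y$, finitely many of these weights are nonzero, and they sum to one.

**Lemma 5.** *Assume Definition 2(iii), and let arbitrary maps $\gamma_i$ with $\|\gamma_i\|\le\mu_i$ satisfy (4) on $\Omega$. Let $D\subset\Omega$ be compact and let $W:\Omega\to\mathbb R_+$ be continuous and positive definite. Then there are maps $\Gamma_i$, smooth on $\mathbb R^{l_i}\setminus\{0\}$, with $\|\Gamma_i\|\le\mu_i$ and*

$$\alpha(x,\Gamma\circ h(x))\preceq W(x)\mathbf 1,\qquad x\in D.\tag{5}$$

**Proof.** Let $D_i$ be the projection of $D$ onto $\mathbb R^{n_i}$. Fix $\rho>0$ so that the closed $\rho$-neighbourhood $D'$ of $D$ in the norm $|\cdot|_*$ lies in $\Omega$. Let $M\ge0$ bound $\mu_i$ on $h_i(D_i)$ for every coupled $i$. For $e\in\mathbb R^{l_i}\setminus\{0\}$ define

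$$w_i(e)=\inf\{W(x):x\in D,\ \|h_i(x_i)\|\ge\|e\|/2\}\in(0,\infty].$$

This is positive because the infimum is taken over a compact set that excludes the origin.

By uniform continuity, there is $\varepsilon_i(e)\in(0,\rho)$ such that

$$\alpha(x,u)\preceq\alpha(x',u')+w_i(e)\mathbf 1\tag{6}$$

whenever

$$x,x'\in D',\qquad |u|_*,|u'|_*\le M+\mu_i(e),\qquad |x-x'|_*,|u-u'|_*\le\varepsilon_i(e).$$

Shrink $\gamma_i(e)$ slightly to a vector $v_i(e)$ with $\|v_i(e)-\gamma_i(e)\|\le\varepsilon_i(e)$ and $\|v_i(e)\|<\mu_i(e)$. Then choose $0<\delta_i(e)\le\varepsilon_i(e)$ so that $\|v_i(e)\|\le\mu_i(y_i)$ whenever $\|y_i-e\|<\delta_i(e)$. Put $v_i(0)=0$ and $\varepsilon_i(0)=0$. With the functions of Lemma 4, define

$$\Gamma_i(y_i)=\sum_e\psi_{i,e}(y_i)\,v_i(e).$$

This map is smooth away from $0$ and satisfies $\|\Gamma_i\|\le\mu_i$. Since $\alpha$ is affine in $u$,

$$\alpha(x,\Gamma\circ h(x))=\sum_{\mathbf e}\Psi_{\mathbf e}(h(x))\,\alpha(x,v(\mathbf e)),\qquad v(\mathbf e)=(v_1(e_1),\dots,v_N(e_N)).\tag{7}$$

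Fix $x\in D$, a term with positive weight, and a component $j$. It suffices to prove $\alpha_j(x,v(\mathbf e))\le W(x)$.

For $i\in I_j$, set $u_i=v_i(e_i)$ and $u_i'=\gamma_i(e_i)$. By Lemma 4(b), choose $x'_i\in D_i$ with

$$h_i(x'_i)=e_i,\qquad\|x_i'-x_i\|\le\varepsilon_i(e_i).$$

If $e_i=0$, then $h_i(x_i)=0$ and we take $x'_i=x_i$. For $i\notin I_j$, set $x_i'=x_i$ and $u_i=u_i'=0$.

Each output depends only on its own block, so these choices define one state $x'\in D'$ that has all the required outputs. Inputs outside $I_j$ do not enter $\alpha_j$. Hence

$$\alpha_j(x,u)=\alpha_j(x,v(\mathbf e)),\qquad \alpha_j(x',u')=\alpha_j(x',\gamma\circ h(x'))\le0 .$$

If $e_i=0$ for all $i\in I_j$, then $(x,u)=(x',u')$ and we are done. Otherwise choose $i\in I_j$ with the *largest* $\varepsilon_i(e_i)$. Then $|x-x'|_*$ and $|u-u'|_*$ are at most $\varepsilon_i(e_i)$. Either $I_j=\{i\}$ or all members of $I_j$ are coupled, and in both cases $|u|_*,|u'|_*\le M+\mu_i(e_i)$. So (6) gives $\alpha_j(x,u)\le w_i(e_i)$. Finally, Lemma 4(a) gives $\|h_i(x_i)\|\ge\|e_i\|/2$, and therefore $w_i(e_i)\le W(x)$. ∎

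### 3.2. Decentralized Stabilization using a Joint OCVLF

**Theorem 6.** *Suppose $\mathscr S$ has a joint OCVLF triple with input bounds $\mu_i$. Then Problem 1 has a solution with $\|\Gamma_i\|\le\mu_i$ and each $\Gamma_i$ smooth on $\mathbb R^{l_i}\setminus\{0\}$. If all $\mu_i$ are bounded near $0$, the stability estimate also holds for Krasovskii solutions. If all $\mu_i$ are continuous, so is the controller.*

**Proof.** Take $\gamma$ from Lemma 3(b) and $\eta$ from Lemma 2. Apply Lemma 5 with $W=\eta(\mathbf 1^\top V)$ and a closed ball $D\subset\Omega$ centred at the origin. At each $x\in D$, the closed-loop velocity $\xi$ satisfies

$$\frac{\partial V}{\partial x}(x)\,\xi\preceq\Lambda\circ V(x)+\eta(\mathbf 1^\top V(x))\mathbf 1 .\tag{8}$$

Thus Lemma 2 applies to $z(t)=V(x(t))$ while the solution stays in $D$. On $D$, the function $\|V(x)\|$ lies between two class $\mathcal K$ functions of $\|x\|$. Hence solutions starting close enough to the origin never reach the boundary of $D$, and they satisfy a $\mathcal{KL}$ estimate.

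Condition (8) is closed in $(x,\xi)$ and convex in $\xi$. For a locally bounded controller, it therefore holds for all Krasovskii velocities in the interior of $D$, and the same argument applies. The last claim follows from $\|\Gamma_i\|\le\mu_i$. ∎

We now compare this with [17]. There, an OCVLF triple on a closed ball $S_\rho$ centred at $0$ has $r=N$, positive definite $C^1$ components $V_i=V_i(x_i)$, and $\Lambda$ as in Definition 2(ii). (We read $\Lambda$ as $\mathbb R^N$-valued, as in the examples of [17].) For every $i$ and $y_i$, one control $u_i$ must give

$$L_fV_i(x)+L_{g_i}V_i(x)u_i<\Lambda_i\circ V(x)\quad\text{for all }x\in S_\rho\setminus\{0\}\text{ with }h_i(x_i)=y_i,\tag{9}$$

with $u_i=0$ when $y_i=0$. The small control property requires in addition that $\|u_i\|<\mu_i(y_i)$ for $y_i\ne0$, with $\mu_i$ continuous and positive definite.

**Proposition 7.** *An OCVLF triple is a joint OCVLF triple on the interior of $S_\rho$, with suitable input bounds and no coupled input. Under the small control property, the bounds can be taken continuous.*

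**Proof.** We have $I_i\subset\{i\}$, so no input is coupled. Let $\gamma_i(y_i)$ be the control of least norm satisfying the nonstrict form of (9). Then $\gamma_i(0)=0$ and (4) holds.

Let $e\ne0$, and let $u_i$ satisfy (9) for $y_i=e$. The states of $S_\rho$ at which the strict inequality fails for this $u_i$ form a compact set whose image under $h_i$ misses $e$. So $u_i$ also serves all outputs near $e$. Hence $\gamma_i$ is locally bounded on $\mathbb R^{l_i}\setminus\{0\}$, and some input bound dominates $\|\gamma_i\|$. Under the small control property, the given $\mu_i$ does so. Now apply Lemma 3(b). ∎

Say that a scalar positive definite $V\in C^1(\Omega,\mathbb R_+)$ *encloses* a compact set $S\subset\Omega$ if $\{x\in\Omega:V(x)\le c\}$ is compact for some $c>\max_SV$. The next theorem is our main result.

**Theorem 8.** *Let $S\subset\mathbb R^n$ be a compact set containing the origin, and let $\mu_1,\dots,\mu_N$ be continuous and positive definite. The following are equivalent.*

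- *(i) A continuous decentralized controller with $\|\Gamma_i\|\le\mu_i$ stabilizes $\mathscr S(S)$.*
- *(ii) There is such a controller with each $\Gamma_i$ smooth on $\mathbb R^{l_i}\setminus\{0\}$.*
- *(iii) Some decentralized controller with $\|\Gamma_i\|\le\mu_i$, not necessarily measurable, stabilizes $\mathscr S(S)$ in the sense of Krasovskii solutions.*
- *(iv) There are an open set $\Omega$ and a scalar function $V$ on $\Omega$ enclosing $S$ such that, for all finite families $x^k\in\Omega$ and $\lambda_k\ge0$,*

$$\sum_k\lambda_k\,(L_fV+V)(x^k)\le\sum_{i=1}^N\sum_{y_i}\mu_i(y_i)\Big\|\sum_{k:\,h_i(x_i^k)=y_i}\lambda_kL_{g_i}V(x^k)\Big\|.\tag{10}$$

*The function in (iv) can be chosen smooth. For $S=\{0\}$, these statements are also equivalent to the existence of a joint OCVLF triple with bounds $\mu_i$.*

**Proof.** The implications (ii)⇒(i)⇒(iii) are immediate.

Assume (iii). The closed-loop field is locally bounded. Its Krasovskii regularization is therefore upper semicontinuous with nonempty compact convex values, and it contains the field. Lemma 1 gives a smooth $V$ on the domain of attraction, and this $V$ encloses $S$. It satisfies (4) with $\gamma=\Gamma$ and $\Lambda(z)=-z$. Lemma 3(b) gives (10).

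Assume (iv). Apply Lemmas 3(b) and 5 with $\Lambda(z)=-z$, $D=\{V\le c\}$ and $W=V/2$. The resulting controller has the regularity and the bounds in (ii), and it gives $\dot V\le-V/2$ on $D$. Since $S\subset\{V<c\}$, it stabilizes $\mathscr S(S)$.

Finally, (iv) provides a joint OCVLF triple with $r=1$. Conversely, any joint OCVLF triple with bounds $\mu_i$ gives (ii) for $S=\{0\}$, by Theorem 6. ∎

**Remark 3.** Every continuous controller (2) obeys the bounds $\mu_i(y_i)=\|\Gamma_i(y_i)\|+\|y_i\|$. So a continuous decentralized stabilizer exists exactly when (iv) holds for some continuous positive definite $\mu_i$. Dynamic controllers of given orders are covered by appending integrators to each subsystem and adding their states to its output. The implication (iii)⇒(ii) is a decentralized output feedback counterpart of the state feedback result of Coron and Rosier [3].

Now suppose controller $i$ receives the outputs $y_j$ for all $j$ in a fixed nonempty set $J_i\subset\{1,\dots,N\}$. Write $y_J=(y_j)_{j\in J}$, and let $h_J$ be the corresponding output map.

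**Theorem 9.** *Let $S$ be compact with $0\in S$. Continuous laws $u_i=\Gamma_i(y_{J_i})$ with $\Gamma_i(0)=0$ that stabilize $\mathscr S(S)$ exist if and only if there are $\mu\in\mathcal K$, an open set $\Omega$ and a scalar function $V$ on $\Omega$ enclosing $S$ such that*

$$\sum_k\lambda_k(L_fV+V)(x^k)\le\sum_{i=1}^N\sum_{\emptyset\ne J\subset J_i}\sum_{y_J}\mu\big(\min_{j\in J}\|y_j\|\big)\Big\|\sum_{k:\,h_J(x^k)=y_J}\lambda_kL_{g_i}V(x^k)\Big\|\tag{11}$$

*for all finite families $x^k\in\Omega$ and $\lambda_k\ge0$.*

**Proof.** Take $\Lambda(z)=-z$. The proof of Lemma 3 uses no property of the output maps, and only nonnegativity of the bounds. Apply it with one input for each pair $(i,J)$. It shows that (11) is equivalent to the existence of maps $\gamma_{iJ}$ with

$$\|\gamma_{iJ}(y_J)\|\le\mu\big(\min_{j\in J}\|y_j\|\big)\tag{12}$$

such that the laws $\gamma_i(y)=\sum_{J}\gamma_{iJ}(y_J)$ satisfy (4) on $\Omega$.

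*Necessity.* Take $V$ from Lemma 1, choose $c>\max_SV$, and let $\Omega=\{V<2c\}$. This set is bounded. Define

$$\gamma_{iJ}(y_J)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\,\Gamma_i(y_{J'},0),$$

where the outputs outside $J'$ are set to zero. By inclusion and exclusion, these maps sum to $\Gamma_i$. Each vanishes when one of its arguments $y_j$ is zero. They are uniformly continuous on a product of closed balls centred at $0$ that contains $h(\Omega)$. A common modulus of continuity $\mu\in\mathcal K$ therefore gives (12) on that product. Redefine the maps as zero outside it.

*Sufficiency.* Let $D=\{V\le c\}$ and $W=V/2$, and let $M$ bound $|\gamma|_*$ on $\prod_jh_j(D_j)$. Choose $D'$ and $\varepsilon_j(e)$ so that (6) holds for controls with $|u|_*,|u'|_*\le M$. Apply Lemma 4 with $\delta_j=\varepsilon_j$, and put

$$\Gamma_{iJ}(y_J)=\sum_{e_J}\Big(\prod_{j\in J}\psi_{j,e_j}(y_j)\Big)\gamma_{iJ}(e_J),\qquad\Gamma_i=\sum_{\emptyset\ne J\subset J_i}\Gamma_{iJ}.$$

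The map $\Gamma_{iJ}$ is smooth where all its arguments are nonzero. In a term with positive weight we have $\|e_j\|\le2\|y_j\|$, so $\|\Gamma_{iJ}\|\le\mu(2\min_{j\in J}\|y_j\|)$. Hence $\Gamma_i$ is continuous and $\Gamma_i(0)=0$.

Moreover, $\Gamma(y)=\sum_{\mathbf e}\Psi_{\mathbf e}(y)\gamma(\mathbf e)$. Let $x\in D$ and $\Psi_{\mathbf e}(h(x))>0$. Lemma 4 gives $x'\in D'$ with $h(x')=\mathbf e\in\prod_jh_j(D_j)$ and $|x-x'|_*\le\max_j\varepsilon_j(e_j)$. We have $\alpha(x',\gamma(\mathbf e))\le0$. If $\mathbf e=0$, then $x'=x$. Otherwise (6), applied to a maximizing index $j$, gives $\alpha(x,\gamma(\mathbf e))\le w_j(e_j)\le W(x)$. Averaging over $\mathbf e$ yields $\dot V\le-V/2$ on $D$. ∎

### 3.3. Constructive Decentralized Design

If no input is coupled, the constraints on the different values $\gamma_i(y_i)$ separate. Helly's theorem then shows that the test of order $1+\max_im_i$ implies all the others. Example 2 will show that there is no such bound in general. Here we determine what a test of finite order does give, under the following assumption.

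**Condition 1.** Each $y_i$ consists of the first $l_i$ coordinates of $x_i$. The cube $Q=[-1,1]^n$ lies in $\Omega$, and $\mu_i\le M$ on $[-1,1]^{l_i}$. For $|u|_*\le M$, every component of $\alpha(\cdot,u)$ is $L$-Lipschitz on $Q$ for the norm $\|\cdot\|_\infty$.

For an integer $q\ge1$, let $E_i=q^{-1}\mathbb Z^{l_i}\cap[-1,1]^{l_i}$. Consider the following finite convex feasibility problem in the unknowns $v_i(e)$, $e\in E_i$:

$$\|v_i(e)\|\le\mu_i(e),\qquad\alpha(x,v\circ h(x))\preceq0\quad\text{for }x\in q^{-1}\mathbb Z^n\cap Q.\tag{13}$$

It has $d=\sum_im_i(2q+1)^{l_i}$ scalar unknowns, although the number of constraints is exponential in $n$. For scalar inputs it is a linear program.

**Theorem 10.** *(a) Assume Condition 1 and the test of order $p=d+1$. Then (13) is feasible. For any solution, the Lipschitz controller*

$$\Gamma_i(y_i)=\sum_{e\in E_i}v_i(e)\prod_{j=1}^{l_i}\big(1-q|y_{ij}-e_j|\big)^+\tag{14}$$

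*satisfies $\Gamma_i(0)=0$, $\|\Gamma_i\|\le M$, and*

$$\dot V\preceq\Lambda\circ V+\frac Lq\,\mathbf 1\quad\text{on }Q.$$

*The error is thus $O(p^{-1/l})$, where $l=\max_il_i$.*

*(b) The exponent is optimal. Let $\kappa=(3-2\sqrt2)/2$. For all $l\ge1$ and $p\ge2$, there is a smooth system (1) with $N=3$, scalar inputs and $y_i=x_i\in\mathbb R^l$ with the following properties. For $V=\|x\|^2/2$, $\Lambda(z)=-z$ and $\mu_i(y_i)=\min\{1,2\|y_i\|\}$, it satisfies Condition 1 with $M=1$, $L=4$, and passes the test of order $p$ on $\mathbb R^n$. Yet every decentralized controller has $\dot V+V\ge\kappa p^{-1/l}/16$ at some point of $Q$.*

**Proof.** (a) Each grid state, together with the norm constraints, defines a convex subset of $\mathbb R^d$. By Lemma 3(a), any $d+1$ of these sets intersect. By Helly's theorem they all intersect, so (13) is feasible.

The weights in (14) are nonnegative and have sum at most one, with equality on $[-1,1]^{l_i}$. This gives $\|\Gamma_i\|\le M$, and $\Gamma_i(0)=v_i(0)=0$. For $x\in Q$, expand $\alpha(x,\Gamma\circ h(x))$ as in (7). For a term with positive weight, there is a grid state $x'$ with $h(x')=\mathbf e$ and $\|x-x'\|_\infty\le1/q$. Hence $\alpha(x,v(\mathbf e))\preceq(L/q)\mathbf 1$, and averaging proves the claim.

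(b) By [10, Theorem 1.1], there is a bipartite multigraph with $p$ vertices on each side that is a union of three perfect matchings and has second adjacency eigenvalue at most $2\sqrt2$. The Rayleigh quotient of its Laplacian shows that every set $A$ of at most $p$ vertices has at least $\kappa|A|$ outgoing edges. Let $\sigma_v=\pm1$ indicate the side of the vertex $v$.

Put $\nu=\lceil p^{1/l}\rceil$ and $\delta=1/(8\nu)\ge p^{-1/l}/16$. The cube $[1/2,1]^l$ contains $p$ disjoint open cubes of side $4\delta$. For each $i$, assign these cubes, in the $x_i$-space, to the edges of the $i$-th matching. Assign to a vertex $v$ the product $C_v\subset\mathbb R^{3l}$ of the cubes of its three edges. By expansion, no two vertices share all three edges, so the $C_v$ are disjoint.

Choose smooth functions $\phi_v\ge0$ with compact support in $C_v$ that are $1$-Lipschitz for $\|\cdot\|_\infty$ and equal $\delta$ at the centre of $C_v$. Define

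$$a=\kappa\sum_v\phi_v,\qquad b=\sum_v\sigma_v\phi_v,\qquad\dot x_i=-\frac{x_i}2+\frac{x_i}{\|x_i\|^2}\Big(\frac{a(x)}3+b(x)u_i\Big).$$

The last term is zero near $x_i=0$, so the system is smooth. We have $\alpha=a+b\,(u_1+u_2+u_3)$, which gives Condition 1 with $L=4$.

Given $p$ weighted states, let $\omega_v=\sum_k\lambda_k\phi_v(x^k)$. At most $p$ of these numbers are nonzero. The left side of (3) equals $\kappa\sum_v\omega_v$. On the right side, group the outputs by the edge cubes, on which $\mu_i=1$. By the triangle inequality and the usual co-area identity, the right side is at least

$$\sum_{\text{edges }vv'}|\omega_v-\omega_{v'}|=\int_0^\infty\#\big\{\text{edges leaving }\{\omega>t\}\big\}\,dt\ \ge\ \kappa\sum_v\omega_v .$$

So the test of order $p$ holds.

Now take any decentralized controller and sum $\alpha$ over the centres of all $2p$ cubes $C_v$. The control attached to each edge appears once with each sign and cancels. The sum is $2p\kappa\delta$, so some term is at least $\kappa\delta$. ∎

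**Remark 4.** For scalar $V$ and $\Lambda(z)=-z$, part (a) gives $V(x(t))\le e^{-t}V(x(0))+L/q$ while the solution stays in $Q$. This is a practical stability estimate. Asymptotic stability is not claimed for the controller (14).

## 4. Examples

The first example shows that Theorem 6 applies to more systems than the OCVLF theorem. The second shows that the tests in Definition 2 cannot be cut off at any order, even for fixed dimensions and polynomial dynamics.

**Example 1.** Consider the two subsystems

$$\mathscr S_1:\ \ \dot x_{11}=x_2+u_{11},\quad\dot x_{12}=u_{12},\quad y_1=x_{11};\qquad\quad\mathscr S_2:\ \ \dot x_2=x_{12}+u_2,\quad y_2=x_2 .$$

The controller $u_{11}=u_{12}=-y_1$, $u_2=-y_2$ gives the Hurwitz characteristic polynomial $s^3+2s^2+s+1$. By Theorem 8, a joint OCVLF triple exists.

Suppose there were one with no coupled input. On a small ball, each $V_j$ would then depend only on $x_1$ or only on $x_2$. Consider the state with $x_{11}=x_2=0$ and $x_{12}=t\ne0$. There $L_fV_j=t\,\partial V_j/\partial x_2=0$ in both cases, since in the second case $V_j$ has a minimum at $x_2=0$.

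Both outputs vanish at this state, so the test of order one gives $\Lambda\circ V(x)\succeq0$. For small $t$, the nonzero constant function $z=V(x)$ then contradicts Lemma 2. By Proposition 7, the system has no OCVLF, whatever nonlinear $V_i$ and $\Lambda$ are tried.

**Example 2.** Let $x_i=(\xi_i,z_i)\in\mathbb R^2\times\mathbb R$ and $y_i=\xi_i$ for $i=1,2$, with scalar inputs. Write $\xi=(\xi_1,\xi_2)$ and

$$w=z_1+z_2,\quad\bar w=z_1-z_2,\quad s=\det(\xi_1,\xi_2),\quad\tau=\|\xi_1\|^2-\|\xi_2\|^2,\quad\chi=(w^2-\|\xi\|^2)^2,$$

$$A=\|\xi\|^2(s^2-10\tau^2)-\|\xi_1-\xi_2\|^4-\|\xi\|^{10},\qquad B=\|\xi\|^2s .$$

Consider the polynomial system

$$\dot\xi_i=-\chi\xi_i,\qquad\dot z_1=\tfrac12\big((A-\chi)w-\bar w\big)+wBu_1,\qquad\dot z_2=\tfrac12\big((A-\chi)w+\bar w\big)-wBu_2 .$$

With $P=A+B(u_1-u_2)$, we have

$$\dot w=(P-\chi)w,\qquad\dot{\bar w}=-\bar w+wB(u_1+u_2).\tag{15}$$

Take $V=\frac12(\|\xi\|^2+w^2+\bar w^2)$ and $\mu_i(y_i)=2\pi\|y_i\|^2$. The function

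$$W=\chi\,(\|\xi\|^2+w^2)+\tfrac12w^2\|\xi\|^{10}+\tfrac12\bar w^2$$

is positive definite. Choose a Lipschitz positive definite $\eta$ with $\eta(V)\le W$ on the unit ball, and let $\Lambda=-\eta$. Then (i)–(iii) of Definition 2 hold.

*For every $p\ge2$, the test of order $p$ holds on the ball $\|x\|<p^{-2}$.*

Fix $p$ states in this ball. Their outputs have at most $2p$ directions in the plane, so some open sector of angle $\pi/p$ contains none of them. Measure the polar angle $\theta\in(-\pi,\pi]$ counterclockwise, with the bisector of this sector at $\theta=\pi$, and put $\theta(0)=0$. All these outputs then have $|\theta|\le\pi-\pi/(2p)$.

Use the decentralized law $u_i=2\|\xi_i\|^2\theta_i$, where $\theta_i=\theta(\xi_i)$. It obeys the bounds $\mu_i$. With $\Delta=\theta_2-\theta_1$,

$$s=\|\xi_1\|\|\xi_2\|\sin\Delta,\qquad u_1-u_2=-\|\xi\|^2\Delta+\tau(\theta_1+\theta_2).$$

If $|\Delta|\le\pi$, then $s\Delta\|\xi\|^2\ge2s^2$ and $s\tau(\theta_1+\theta_2)\le2\pi|s\tau|\le s^2+10\tau^2$. Therefore

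$$s^2-10\tau^2+s(u_1-u_2)\le0 .$$

If $|\Delta|>\pi$, then $\cos\Delta\le\cos(\pi/p)$, so $\|\xi_1-\xi_2\|^2\ge(1-\cos(\pi/p))\|\xi\|^2\ge2\|\xi\|^2/p^2$. Using $\|\xi\|<p^{-2}$ and $|s|\le\|\xi\|^2/2$, we get

$$\|\xi_1-\xi_2\|^4\ge4\|\xi\|^6\ge(\tfrac14+\pi)\|\xi\|^6\ge\|\xi\|^2\big(s^2+s(u_1-u_2)\big).$$

In both cases $P\le-\|\xi\|^{10}$. Also $|B(u_1+u_2)|\le\pi\|\xi\|^6\le\|\xi\|^5$. Hence, at each of the $p$ states,

$$\dot V\le-\chi(\|\xi\|^2+w^2)-w^2\|\xi\|^{10}-\bar w^2+|w\bar w|\,\|\xi\|^5\le-W\le\Lambda\circ V .$$

Lemma 3(a) proves the claim.

*No continuous decentralized controller stabilizes the system.*

Fix continuous $\Gamma_1,\Gamma_2$, so that $P$ becomes a continuous function of $\xi$. Let $t=\pi/j$ with $j$ a large integer, and let $e_k=t(\cos kt,\sin kt)$ for $k$ modulo $2j$. Consider the $2j$ pairs $(\xi_1,\xi_2)=(e_k,e_{k\pm1})$ with $k$ even. They form a closed path of the kind used in [4].

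Each value of $\xi_1$ occurs in two pairs with opposite values of $B$, and so does each value of $\xi_2$. The control terms therefore cancel when $P$ is summed over the pairs. At each pair,

$$A\ge2t^6\sin^2t-t^8-32t^{10}>0$$

for small $t$. Thus $P>0$ somewhere on the torus $\|\xi_1\|=\|\xi_2\|=t$. On its diagonal $\xi_1=\xi_2$, we have $P=-\|\xi\|^{10}<0$. By connectedness, $P$ has a zero $\xi$ on the torus.

Set $w=\|\xi\|$ and $\bar w=wB\,(\Gamma_1(\xi_1)+\Gamma_2(\xi_2))$. Then $\chi=0$, and by (15) this state is a nonzero equilibrium. These equilibria tend to the origin as $j\to\infty$, so the origin is not asymptotically stable.

The obstruction comes from decentralization alone. The centralized output feedback $u_1=-u_2=-s/2$ gives $P\le-\|\xi\|^{10}$ and $u_1+u_2=0$, and hence $\dot V\le-W$ everywhere.

## 5. Conclusion

For control-affine networks with local outputs, the sufficient OCVLF condition of [17] has been replaced by one that is necessary and sufficient for continuous static decentralized stabilization on a prescribed compact set. A variant covers fixed communication patterns. The condition compares finitely many states at a time, and no bound on their number is possible. For coordinate outputs and Lipschitz data, a test of order $p$ gives the Lyapunov inequality up to an error of optimal order $p^{-1/l}$. We have not characterized global stabilization by a single controller, or treated general outputs $h_i(x)$ that mix the states of several subsystems.
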